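# The Average Remembers: Recovering Heterogeneous Environments from the Federated Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a server learns in Federated Reinforcement Learning (FRL) when it sees only the average of $N$ agents' policy gradients. In supervised learning, the expected average gradient depends only on the pooled data, so it cannot reveal who holds what. We show that in FRL it determines every agent's environment unless the federation is very large.

Consider $S\ge3$ states, $A\ge4$ actions, horizon $H$ and stationary tabular policies, and put $n=S(A-1)$ and $D=\binom{n+H}{H}$. If $N\le D/(Hn^{O(1)})$, then for almost every federation the average gradient determines all $N$ transition kernels, initial distributions and reward functions, up to relabeling the agents and shifting rewards by constants. If $N\ge D$, then for almost every federation any one environment can be perturbed freely while the others compensate. For a fixed horizon and $N=A^{\Theta(H)}$, we also give a polynomial-time algorithm that separates the agents from noisy aggregates.

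## 1 Introduction

Wang et al. (2024) train one policy for $N$ agents whose environments may be unrelated. Their algorithms, FedSVRPG-M and FedHAPG-M, ascend the average performance $J=\frac1N\sum_iJ_i$. Trajectories stay with the agents for the sake of privacy.

Suppose this protection is made as strong as aggregation allows. The uploads are summed by secure aggregation (Bonawitz et al., 2017), every agent receives the same policy, and every agent takes part in every round. The server still obtains estimates of $\nabla J$, since these are what training uses. This leads to the following question:

> *Does the average performance function determine the individual environments, and how many agents does it take to hide one of them?*

Our contributions are as follows.

- **Complete reconstruction.** For almost every federation with at most $D/(6Hn^{25})$ agents, $\nabla J$ determines each agent's Markov decision process (MDP). No state, action or individual upload is observed. The environments may be arbitrarily close together or far apart.

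- **A nearly sharp threshold.** With $N\ge D$ agents, each environment is locally undetermined in every direction. For $N=n^\alpha$ with $\alpha\ge10$ and $n$ large, the transition occurs between horizons $\alpha$ and $\alpha+15$.

- **An efficient algorithm that tolerates noise.** In a smoothed model, polynomially many rounds suffice to split the aggregate into $N$ individual signatures. Almost every environment is determined by its signature. This holds even if the agents share their rewards and initial distribution.

**Table 1.** Ways of recovering individual information from pooled observations.

| WORK | WHAT IT NEEDS | WHAT IT RECOVERS |
|---|---|---|
| Lam et al. (2021) | changing sets of participants | individual updates |
| Pasquini et al. (2022) | different models sent to different clients | a target's update |
| Marchand et al. (2023) | several local steps, ReLU layer, discrete data | samples grouped by client |
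| Gupta et al. (2016); Kausik et al. (2023) | observed trajectories | mixture components |
| This paper | the expected average gradient | every MDP |

## 2 Related Work

**Federated RL.** Wang et al. (2024) find stationary points of $J$ under arbitrary heterogeneity. Labbi et al. (2026) show that $J$ lacks several properties of a single MDP's objective. Zhu et al. (2024) use the fact that $J$ is the objective of one averaged MDP when only rewards differ. We know of no earlier result on recovering the environments from $J$.

**Leakage and identifiability.** The first three attacks in Table 1 exploit features of a protocol. Wang, Lee and Lei (2023) recover training samples from a gradient by tensor decomposition. Mixtures of Markov chains and MDPs can be learned from trajectories under suitable conditions (Gupta et al., 2016; Kwon et al., 2021; Kausik et al., 2023). For one MDP, Grimm et al. (2020) study models that value predictions cannot distinguish, and Skalse et al. (2023) study ambiguity in rewards.

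**Sums of structured polynomials.** We use the identifiability criterion of Massarenti and Mella (2024) and a dimension argument of Ådlandsvik (1988) and Blomenhofer and Casarotti (2023). Proving independence of tangent spaces by degeneration is a standard strategy (e.g., Draisma, 2008). Our algorithm uses a tangential decomposition (Bernardi and Taufer, 2020), analyzed by a leave-one-out argument as in Bhaskara et al. (2014). The new work is the analysis of the polynomials that arise from MDPs, in Appendices C and D.

## 3 Preliminaries

### 3.1 Environments

The states are $1,\dots,S$ and the actions are $0,\dots,k$, where $k=A-1$. We assume $S\ge3$ and $A\ge4$. An environment $\mathcal M=(\mathcal P,\mathcal R,\rho)$ consists of a transition kernel, rewards in $[0,1]$ and an initial distribution. The horizon $H$ and the discount $\gamma\in(0,1]$ are known.

### 3.2 The performance polynomial

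A stationary policy has $n=Sk$ coordinates $x_{s,a}=\pi(a\mid s)$, $1\le a\le k$. Write $x_s$ for the coordinates of state $s$. The policy's transition matrix is $P_\pi=B+X$ and its reward vector is $r_\pi=b+y$, where

$$B_{su}=\mathcal P(u\mid s,0),\qquad X_{su}=\sum_{a\ge1}x_{s,a}\big(\mathcal P(u\mid s,a)-B_{su}\big),$$

$$b_s=\mathcal R(s,0),\qquad y_s=\sum_{a\ge1}x_{s,a}\big(\mathcal R(s,a)-b_s\big).$$

The performance is

$$J_{\mathcal M}(x)=\sum_{h=0}^{H-1}\gamma^h\rho^\top(B+X)^h(b+y).\tag{1}$$

It lies in the space of polynomials of degree at most $H$, which has dimension $D=\binom{n+H}{H}$. The norm of a polynomial is the Euclidean norm of its coefficients.

Gradients in softmax parameters $\theta$ carry the same information as gradients in $x$, because

$$\partial_{x_{s,a}}J=\frac{\partial_{\theta_{s,a}}J}{\pi(a\mid s)}-\frac{\partial_{\theta_{s,0}}J}{\pi(0\mid s)}.\tag{2}$$

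## 4 Problem Formulation

A federation is a list $(\mathcal M_1,\dots,\mathcal M_N)$, with $J_i=J_{\mathcal M_i}$ and $J=\frac1N\sum_iJ_i$. This is the objective of Wang et al. (2024) for tabular policies. The server knows $N$.

**Objective.** Exact gradients at $D$ generic policies determine $J$ up to a constant. They cannot reveal the order of the agents, or a constant added to an agent's rewards. We therefore write $\mathcal M\sim\mathcal M'$ if the two environments differ only by such a constant.

A federation is *identifiable* if every $N$-agent federation with the same $\nabla J$ satisfies $\mathcal M_i'\sim\mathcal M_i$ for all $i$, after relabeling. "Almost every" refers to Lebesgue measure. We let $\operatorname{dist}(\mathcal M,\mathcal M')$ be the largest difference between corresponding entries of $\mathcal P$, of $\rho$, and of $\mathcal R-\mathcal R(1,0)$.

**Noisy aggregates.** In the noisy model, the server broadcasts a policy in each round. It receives a conditionally unbiased estimate of $\nabla_\theta J$ with mean squared error at most $\sigma^2$.

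FedSVRPG-M and FedHAPG-M provide this when run with one local step. If the server sends $\theta_{r-1}=\theta_r$ and momentum $u_r=0$, the aggregate is a known multiple of the average stochastic policy gradient.

## 5 Algorithm

The *signature* $\operatorname{sig}(J)$ is the sum of the terms of $J$ that have degree at least $H-5$ in $x_1$. These terms come from trajectories that spend almost all their time in state 1.

Let $\ell_i=X^{(i)}_{11}$. This linear form describes how the actions change agent $i$'s probability of staying in state 1. The signature of $J_i$ is divisible by a high power of $\ell_i$, so $\ell_i$ marks the agent's contribution to the sum. The algorithm finds these forms and then separates the contributions.

Below, $\partial_a=\partial/\partial x_{1,a}$, and $q(\partial)$ is the differential operator associated with a homogeneous polynomial, or *form*, $q$.

> **Algorithm 1: Description of UNMIX**
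>
> **Input:** $N$ and an integer $j\ge1$ with $H\ge7j+11$.
>
> 1. Let $x^\circ$ be the uniform policy. Repeatedly broadcast each policy $x^\circ+\alpha/(2AH)$, where $\alpha\in\mathbb Z_{\ge0}^n$ and $\|\alpha\|_1\le H$. Average the replies and interpolate $J$ up to a constant.
> 2. Let $\Phi$ be the part of $N\gamma^{1-H}J$ of degree $H$ in $x_1$. For $1\le a\le k$, compute the matrix $C_a$ of the bilinear map
> $$(q,q')\mapsto\partial_a\,\partial_1^{H-4j-3}q(\partial)q'(\partial)\Phi\,/\,(H-1)!$$
> on forms of degree $2j+1$.
> 3. Truncate $C_1$ to rank $2N$ and put $W_a=C_aC_1^+$. Let $\Pi_1,\dots,\Pi_N$ be the spectral projectors of the nonzero eigenvalue clusters of $W_2$. Put $\hat\ell_i=\frac12\sum_a\operatorname{tr}(\Pi_iW_a)\,x_{1,a}$.
> 4. Regard $\operatorname{sig}(NJ)$ as a polynomial in $x_2,\dots,x_S$. By least squares, fit the degree-$h$ part of each coefficient as $\sum_i\hat\ell_i^{\,h-6}g_i$, with forms $g_i$ of degree 6. Assign the $i$-th term to output $i$.

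## 6 Identifiability Analysis

**Theorem 6.1 (Threshold).** Let $\nu=\binom{n+9}{10}$.

**(a)** Almost every federation is identifiable if
$$(N+\nu+1)\,\nu\le\binom{n+H-6}{n-1}.\tag{3}$$
In particular, this holds if $N\le D/(6Hn^{25})$.

**(b)** Let $N\ge D$. For almost every federation and every $i$, each $\mathcal M'_i$ sufficiently close to $\mathcal M_i$ belongs to an $N$-agent federation with the same $\nabla J$.

Comparing powers of $n$ gives the following corollary.

**Corollary 6.2.** Fix $H$ and $\alpha\ge10$, and let $N=\lceil n^\alpha\rceil$ with $n$ sufficiently large. Almost every federation is identifiable if $H>\alpha+15$, and almost none is if $H<\alpha$.

**Comparison with prior work in FRL.** The words "almost every" are necessary. If the agents share both $\mathcal P$ and $\rho$, then $J$ depends only on their average reward. Under (3), an arbitrarily small generic perturbation of the environments removes this protection.

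**Comparison with prior work in RL.** The mixture results in Table 1 use trajectories. Here the only data are derivatives of one expected return, and the policy cannot depend on time.

The finite horizon in (1) matters. At $H=\infty$, replacing $P_\pi$ by $(1-\gamma a)P_\pi+aI-(1-\gamma)a\mathbf 1\rho^\top$ for small $a$ leaves the performance unchanged. Lemma C.3 shows that truncation breaks this symmetry.

We next analyze Algorithm 1.

**Assumption 6.3.** The $Nk$ probabilities $\mathcal P^{(i)}(1\mid1,a)$, $a\ge1$, are independent random variables with densities at most $\phi\ge1$. The probabilities $\mathcal P^{(i)}(1\mid 1,0)$, the rewards and the initial distributions are fixed, with
$$\rho^{(i)}(1)\max_a|\mathcal R^{(i)}(1,a)-\mathcal R^{(i)}(1,0)|\ge1/\phi.$$
All other transition probabilities are arbitrary.

**Theorem 6.4 (UNMIX).** Fix $\gamma$, $j\ge1$ and $H\ge7j+11$, and let $N\le\binom{A-2+j}{j}$ and $\xi,\delta\in(0,1)$. Under Assumption 6.3, Algorithm 1 can be run with $\operatorname{poly}(S,A,\phi,\sigma,1/\xi,1/\delta)$ rounds and time. With probability at least $1-\delta$, its outputs are within $\xi$ of $\operatorname{sig}(J_1),\dots,\operatorname{sig}(J_N)$, in some order.

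**Proposition 6.5.** Let $H\ge16$. For almost every $\mathcal M$ there is a finite $C_{\mathcal M}$ such that every $\mathcal M'$ satisfies
$$\operatorname{dist}(\mathcal M,\mathcal M')\le C_{\mathcal M}\,\|\operatorname{sig}(J_{\mathcal M})-\operatorname{sig}(J_{\mathcal M'})\|.$$

An environment that best fits output $i$ is therefore within $2C_{\mathcal M_i}\xi$ of $\mathcal M_i$. We do not bound $C_{\mathcal M_i}$ or the cost of this last fit. The fit is a single-agent problem that involves neither $N$ nor the other environments.

For $N=20$ and $A=5$, the sizes in the tabular experiment of Wang et al. (2024), Theorem 6.4 applies from $H=32$.

## 7 Conclusion

Averaging hides generic heterogeneous environments only when the number of agents reaches $\binom{n+H}{H}$, up to a factor $Hn^{O(1)}$. Below that size, the objective itself determines them. Protection must then come from limiting the accuracy or the number of the server's queries, as differential privacy does.

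Our results concern tabular policies. The efficient algorithm requires a server that chooses its queries, and its cost is polynomial only for fixed $H$. The cases $A\le3$, and efficient recovery throughout the range (3), remain open.

## Appendix A: Notation

Let $V_h$ be the space of complex forms of degree $h$ in $x$, and let $\Lambda_s$ be the space of linear forms in $x_s$. A *triple* $p=(\rho,X,y)$ has $\rho\in\mathbb C^S$ and $X_{su},y_s\in\Lambda_s$. It is *admissible* if $\rho^\top\mathbf 1=1$ and $X\mathbf 1=0$.

Every environment gives an admissible triple. A property is *generic* if it holds outside a proper algebraic subset of the admissible triples, or of tuples of them. Such a property holds for almost every environment or federation.

A triple is *regular* if:

- **(R1)** every $\rho_s$ is nonzero;
- **(R2)** $y_s,X_{su},X_{sv}$ are linearly independent for all $s$ and all $u\ne v$;
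- **(R3)** $Xz+\alpha y=0$, with $z\in\mathbb C^S$ and $\alpha\in\mathbb C$, implies $\alpha=0$ and $z\in\mathbb C\mathbf 1$.

Regularity is generic because $S\ge3$ and $k\ge3$.

Define
$$F_h(p)=\rho^\top X^{h-1}y\in V_h.$$
The degree-$H$ part of $J_{\mathcal M}$ is $\gamma^{H-1}F_H(p)$. Let $T_h(p)$ be the image of the differential $dF_h$ at $p$, over all directions, admissible or not. It contains $F_h(p)$.

For an invertible diagonal $G$ and $t\ne0$, the *gauge transformation*
$$(\rho^\top,X,y)\mapsto(\rho^\top G,\ tG^{-1}XG,\ t^{1-h}G^{-1}y)$$
preserves $F_h$. The corresponding *gauge directions* are
$$\big(\rho^\top\Gamma,\ X\Gamma-\Gamma X+\tau X,\ -\Gamma y-(h-1)\tau y\big),\qquad\Gamma\text{ diagonal},\ \tau\in\mathbb C.\tag{4}$$
They form a space of dimension $S+1$ whenever (R1) holds and $X_{11}\ne0$.

The *heavy part* of a form in $V_h$ consists of its terms of degree at least $h-2$ in $x_1$. Write $\ell=X_{11}$ and $m=y_1$. For a state $u\ne1$, write
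$$e=X_{u1},\qquad f=X_{1u},\qquad r=y_u,\qquad g=\rho_u\ell+(h-2)\rho_1f.$$

Expand $F_h$ as a sum over walks with $h$ states. The walk that stays in state 1 contributes
$$\rho_1\ell^{h-1}m.\tag{5}$$
The walks that visit $u$ once and otherwise stay in state 1 contribute
$$\ell^{h-3}\,(e\,m\,g+\rho_1r\,\ell f).\tag{6}$$
Modulo $m$, the terms of degree $h-2$ in $x_1$ equal
$$\rho_1\ell^{h-3}\sum_{u,v\ne1}X_{1u}X_{uv}y_v+\big(\text{terms in }\rho,\ y,\text{ and the first row and column of }X\big).\tag{7}$$
Indeed, such a walk uses $X_{uv}$ only if its two visits outside state 1 are consecutive. It then has a factor $m$ unless those visits come last.

## Appendix B: Useful Lemmas

**Theorem B.1** (Massarenti and Mella, 2024, Theorem 1.5, stated for cones). Let $Y$ be an irreducible complex algebraic cone. Suppose that:

1. the tangent spaces at $N+1$ generic points of $Y$ are linearly independent;
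2. the Gauss map of $\mathbb P(Y)$, which sends a smooth point to its tangent space, is generically finite.

Then a sum of $N$ generic points of $Y$ has no other expression as a sum of $N$ points of $Y$, apart from order.

By Terracini's lemma, condition 1 is their non-defectivity hypothesis together with their dimension bound, taken in the span of $Y$.

**Lemma B.2.** Let $h\ge11$ and $\nu=\dim V_{10}$. If $(N+\nu)\nu\le\dim V_h$, then the spaces $U_i=L_i^{h-10}V_{10}$, $1\le i\le N$, are linearly independent for generic $L_i\in V_1$.

*Proof.* We follow Ådlandsvik (1988) and Blomenhofer and Casarotti (2023). Let $a_j$ be the generic dimension of $U_0\cap(U_1+\dots+U_j)$. This sequence is nondecreasing and bounded by $\nu$.

Suppose $0<a_j=a_{j+1}$. Adding a generic summand and then deleting an old one leaves the intersection unchanged. After $j$ such exchanges, a fixed nonzero vector is seen to lie in $U'_1+\dots+U'_j$ for generic $L'_1,\dots,L'_j$. The vectors with this property form a $GL_n$-invariant subspace. Since $V_h$ is irreducible, this subspace is $V_h$, so $j\nu\ge\dim V_h$.

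Hence, if $a_{N-1}>0$, the sequence increases strictly for the next $\nu$ steps and exceeds $\nu$. Therefore $a_{N-1}=0$. ∎

**Lemma B.3.** Let $q$ be a real form of degree $j$ with a coefficient of modulus at least $c$. Evaluate it at independent variables in $[-1,1]$ with densities at most $\phi$. Then
$$\Pr(|q|\le\eta)\le C_j\phi^j(\eta/c)^{1/j}.$$

*Proof.* Condition on the variables outside the monomial carrying that coefficient. By homogeneity, the coefficient is unchanged. At most $j$ variables remain, with joint density at most $\phi^j$. Under the uniform law on their cube, the Carbery–Wright inequality gives $\Pr(|q|\le\eta)\le Cj(\eta/\|q\|_{L^2})^{1/j}$. Equivalence of norms gives $\|q\|_{L^2}\ge c/C'_j$. ∎

## Appendix C: A Single Environment

Throughout this section, $H\ge16$ and $h\ge11$.

**Lemma C.1.** Let $p$ be regular and let $p'$ be any triple. If $F_h(p)$ and $F_h(p')$ have the same heavy part, then $p'$ is a gauge transform of $p$.

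*Proof.* Unique factorization in (5) gives $\rho_1'\ne0$, $\ell'\propto\ell$ and $m'\propto m$. Choose $G_{11}$ and $t$ so that $\rho'_1=\rho_1$ and $\ell'=\ell$. Then $m'=m$.

Divide (6) by $\ell^{h-3}$. Reducing modulo $\ell$ and modulo $m$ shows that $e'$ and $r'$ are nonzero multiples of $e$ and $r$. Choose $G_{uu}$ so that $r'=r$, and write $e'=\alpha e$.

Since $e,r$ are independent, we get $f'=f$ and $\alpha g'=g$. Since $\ell,f$ are independent, we get $\alpha=1$ and $\rho'_u=\rho_u$.

For $E=X'-X$, equation (7) now gives
$$\sum_{u,v\ne1}X_{1u}E_{uv}y_v\equiv0\pmod m.$$
The part quadratic in $x_u$ gives $E_{uu}=0$. The part bilinear in $x_u,x_v$ is $X_{1u}E_{uv}y_v+X_{1v}E_{vu}y_u$. By (R2), $X_{1u}$ and $X_{1v}$ are independent modulo $m$, so $E_{uv}=0$. ∎

The next lemma is the main step toward the threshold. Near a matrix $X$ of rank one, the differential degenerates at a rate that does not depend on $S$, $A$ or $h$. This forces the whole tangent space close to the multiples of a high power of one linear form.

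**Lemma C.2.** Let $L=\sum_sL_s$ with $0\ne L_s\in\Lambda_s$. There are admissible triples $p(\varepsilon)$ such that, for small $\varepsilon>0$:

**(a)** the heavy part of $dF_h[\dot p]$ vanishes only when $\dot p$ is a gauge direction;

**(b)** every unit vector of $T_h(p(\varepsilon))$ is within $O(\varepsilon)$ of $L^{h-10}V_{10}$.

Since (a) is a maximal-rank condition, it also holds at generic triples.

*Proof.* Choose $w\in\mathbb C^S$ with nonzero entries that sum to zero, and put $X^\circ_{su}=L_sw_u/w_s$. Then $X^\circ\mathbf 1=0$ and $(X^\circ)^2=LX^\circ$. Take a generic admissible triple $(\rho,E,y)$, and set
$$p(\varepsilon)=(\rho,\ X^\circ+\varepsilon E,\ y).$$
Implied constants may depend on everything except $\varepsilon$.

The pairs $(y_s,X_{su})$ remain independent at $\varepsilon=0$. For $u\ne v$, the triple of forms $(m,X_{1u},X_{1v})$ has least singular value of order $\varepsilon$, because
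$$w_vX_{1u}-w_uX_{1v}=\varepsilon(w_vE_{1u}-w_uE_{1v}).$$

Fix a point at which $L_1$ is nonzero. After subtracting a gauge direction, we may assume that $\dot\rho=0$ and that $\dot\ell$ vanishes at this point. We claim that then
$$\|\dot p\|\le O(\varepsilon^{-3})\,\|\text{heavy part of }dF_h[\dot p]\|.\tag{8}$$
Suppose the heavy part is $O(1)$.

*Terms (5).* We get $(h-1)m\dot\ell+\ell\dot m=O(1)$. Under our normalization, this linear map of $(\dot\ell,\dot m)$ is injective even at $\varepsilon=0$. Hence $\dot\ell,\dot m=O(1)$.

*Terms (6).* We get
$$\dot e\,mg+\rho_1\dot r\,\ell f+\rho_1\dot f\big((h-2)em+r\ell\big)=O(1).$$
Reduce modulo $\ell$ and $e$. Since $f$ has size of order $\varepsilon$ modulo $\ell$, we obtain $\dot e=\alpha e+O(\varepsilon^{-1})$ for some scalar $\alpha$. Reducing modulo $m$ and $r$ similarly gives $\dot r=\beta r+O(1)$.

Substitute these expressions and separate the coefficients of $e$ and $r$:
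$$\alpha g+(h-2)\rho_1\dot f=O(\varepsilon^{-1}),\qquad\beta f+\dot f=O(\varepsilon^{-1}).$$
It follows that $\alpha\rho_u\ell+(h-2)\rho_1(\alpha-\beta)f=O(\varepsilon^{-1})$. Thus $\alpha,\beta=O(\varepsilon^{-2})$, and $\dot e,\dot r,\dot f=O(\varepsilon^{-2})$.

*Terms (7).* We get $\sum_{u,v\ne1}X_{1u}\dot X_{uv}y_v=O(\varepsilon^{-2})$ modulo $m$. Separating the terms as in Lemma C.1 gives $\dot X_{uv}=O(\varepsilon^{-3})$. This proves (8), and hence (a).

By (8), a unit vector of $T_h(p(\varepsilon))$ equals $dF_h[\dot p]$ for some $\dot p=O(\varepsilon^{-3})$. Expand every factor $X$ as $X^\circ+\varepsilon E$. The terms with at least four factors $\varepsilon E$ sum to $O(\varepsilon)$.

Each remaining term has at most three factors $E$ and at most one factor $\dot X$. It therefore has at least $h-5$ factors $X^\circ$, in at most five consecutive runs. A run of length $j$ equals $L^{j-1}X^\circ$, so the term is divisible by $L^{h-10}$. This proves (b). ∎

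The top degree does not involve $B$ or $b$. The next lemma shows that five further degrees determine everything.

**Lemma C.3.** Let $\mathcal M$ have a generic triple $p$, let $\mathcal M'\not\sim\mathcal M$, and put $\Delta=J_{\mathcal M'}-J_{\mathcal M}$. Suppose the heavy part of the degree-$H$ component of $\Delta$ vanishes. Then $\Delta$ has some degree $h$ with $H-5\le h\le H-1$, its degree-$h$ component lies in $T_h(p)$, and $\operatorname{sig}(\Delta)\ne0$.

*Proof.* **Degree $H$.** By Lemma C.1, $p'$ is a gauge transform of $p$. From $X'\mathbf 1=0$ we get $XG\mathbf 1=0$, so $G$ is scalar by (R3). From $\rho'^\top\mathbf 1=1$ we get $G=I$. Thus
$$\rho'=\rho,\qquad X'=tX,\qquad y'=t^{1-H}y,$$
and $\deg\Delta<H$.

**Degree $H-1$.** Put $Q=B+I/(\gamma(H-1))$. By (1), the degree-$(H-1)$ component of $\gamma^{1-H}J_{\mathcal M}$ is
$$\sum_{j=0}^{H-2}\rho^\top X^jQX^{H-2-j}y+\rho^\top X^{H-1}b=dF_{H-1}[\rho^\top Q,\ XQ,\ Xb].$$
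The corresponding component of $\gamma^{1-H}\Delta$ is therefore $dF_{H-1}[\rho^\top E,XE,Xz]$, where
$$E=Q'/t-Q,\qquad z=t^{H-1}b'-b.$$
If this is nonzero, its heavy part is nonzero by Lemma C.2(a), and we are done.

Otherwise $(\rho^\top E,XE,Xz)$ has the form (4). The row sums of $E$ are constant, so $XE\mathbf 1=0$. This gives $X\Gamma\mathbf 1=0$, so $\Gamma$ is scalar.

Then $X(E-\tau I)=0$, so $E=\tau I+\mathbf 1v^\top$ for some $v$. The equation $\rho^\top E=\rho^\top\Gamma$ gives $v\in\mathbb C\rho$. Finally, $Xz$ is a multiple of $y$, so $z\in\mathbb C\mathbf 1$. Consequently, for every policy,
$$P'_\pi=tP_\pi+aI+c\mathbf 1\rho^\top,\qquad r'_\pi=t^{1-H}r_\pi+\text{const}\cdot\mathbf 1,\tag{9}$$
where $t+a+c=1$.

**Lower degrees.** For a scalar variable $\zeta$, write $u=t\zeta+a$. Induction on $j$ gives
$$\rho^\top(P'_\pi)^j=\rho^\top q_j(P_\pi),\qquad q_j(\zeta)=u^j+c\sum_{i<j}u^i.$$
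Define $w_j$ by $\sum_jw_j\zeta^j=t^{1-H}\sum_{j<H}\gamma^jq_j(\zeta)$. Then
$$\Delta=\text{const}+\sum_{j<H}(w_j-\gamma^j)\,\rho^\top P_\pi^jr_\pi.$$
The leading component of $\rho^\top P_\pi^jr_\pi$ is $F_{j+1}(p)$, which contains the nonzero term (5). So we are done unless $w_j=\gamma^j$ for all $j\ge H-6$. We show that this case forces $\mathcal M'\sim\mathcal M$.

Put $\kappa=1/\gamma$. As a polynomial in $u$, the sum $\gamma^{1-H}\sum_{j<H}\gamma^jq_j$ is monic of degree $H-1$. Its coefficients, from the top, are $\kappa^i+c\sum_{i'<i}\kappa^{i'}$. These are the Taylor coefficients of
$$\frac{1-(1-c)\omega}{(1-\kappa\omega)(1-\omega)}.$$
Taking logarithms shows that, for $1\le i\le5$, the $i$-th power sum of its roots is $(1-c)^i-\kappa^i-1$.

On the other hand, the six leading coefficients of $\gamma^{1-H}\sum_jw_j\zeta^j$ agree with those of $(\zeta^H-\kappa^H)/(\zeta-\kappa)$. The roots of the latter are $\kappa$ times the nontrivial $H$-th roots of unity. By Newton's identities, the same power sum of the roots in $u$ equals $Ha^i-(t\kappa+a)^i$. Since $1-c=t+a$,
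$$(t+a)^i+(t\kappa+a)^i=1+\kappa^i+Ha^i,\qquad 1\le i\le5.$$

The signed measure $\delta_{t+a}+\delta_{t\kappa+a}-\delta_1-\delta_\kappa-H\delta_a$ has at most five atoms, and its moments of orders 1 to 5 vanish. By the Vandermonde determinant, it has no mass away from zero. Its mass at $a$ is at most $2-H<0$, so $a=0$.

The equation for $i=1$ now gives $t=1$, and hence $c=0$. By (9), $\mathcal M'\sim\mathcal M$. ∎

### C.1 Proof of Proposition 6.5

Parametrize environments by $(\mathcal P,\rho,\mathcal R-\mathcal R(1,0))$, which ranges over a compact polytope. By Lemma C.3, almost every point is the only one with its signature.

The polynomial map $\mathcal M\mapsto\operatorname{sig}(J_{\mathcal M})$ therefore has an injective differential almost everywhere. Otherwise the constant rank theorem would give fibers of positive dimension throughout an open set.

At a point with both properties, the inequality holds for nearby $\mathcal M'$ by differentiability, and for all other $\mathcal M'$ by compactness. ∎

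## Appendix D: Many Environments

**Lemma D.1.** Assume (3), and let $H-5\le h\le H$. For generic $p_1,\dots,p_{N+1}$, the spaces $T_h(p_i)$ are linearly independent.

*Proof.* The right side of (3) is $\dim V_{H-5}$, so (3) implies $H\ge16$. By Lemma B.2, there are $L_1,\dots,L_{N+1}$, each involving every state, for which the spaces $L_i^{h-10}V_{10}$ are independent.

Apply Lemma C.2 to each $L_i$. For small $\varepsilon$, the spaces $T_h(p_i(\varepsilon))$ are independent by (b) and have maximal dimension by (a). The combined differential thus has maximal rank at one admissible tuple, and therefore at a generic one. ∎

Let $Y$ be the Zariski closure of $\{F_H(p):p\text{ admissible}\}$. It is an irreducible cone. At a generic point, its tangent space is the image of the admissible directions under $dF_H$, and so it lies in $T_H(p)$.

**Lemma D.2.** The Gauss map of $\mathbb P(Y)$ is generically injective.

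*Proof.* Let $p,p'$ be regular admissible triples whose admissible directions have the same image under $dF_H$. We show that $F_H(p')\propto F_H(p)$.

Apply gauge transformations that make both initial vectors equal to $\mathbf 1$. Fix states $s\ne u$, and use the notation of (5) and (6) with $s$ in place of state 1. Thus $g=\ell+(H-2)f$.

Since $S\ge3$, admissible directions vary $\ell,m,f,e,r$ freely. Projecting the common tangent space shows that the differential of
$$(\ell,m,f,e,r)\mapsto\big(\ell^{H-1}m,\ \ell^{H-3}(emg+r\ell f)\big)$$
has the same image $Z$ at $p$ and at $p'$.

*Recovering $\ell$.* The first coordinates of $Z$ have greatest common divisor $\ell^{H-2}$. Hence $\ell'\propto\ell$, and we rescale $p'$ by $t$ so that $\ell'=\ell$. The elements of $Z$ with first coordinate zero are $(0,\ell^{H-3}Z_0)$, where
$$Z_0=\Lambda_u\,mg+\Lambda_u\,\ell f+\Lambda_s\big((H-2)em+r\ell\big).$$
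The space $Z_0$ is thus the same for $p$ and $p'$.

*Recovering $f$ and $m$.* Since $k\ge3$, we can evaluate $Z_0$ at a nonzero $x_u$ with $e=r=0$. This gives
$$\operatorname{span}(m'g',\ell f')=\operatorname{span}(mg,\ell f).$$
Reducing modulo $\ell$ shows that $f'\propto f$. A quadric $\alpha mg+\beta\ell f$ with $\alpha\beta\ne0$ has rank three and is irreducible, so $m'g'\propto mg$. As $g'\in\operatorname{span}(\ell,f)$, we get $g'\propto g$. Hence $f'=f$ and $m'\propto m$.

*Recovering $e$.* Take the direction $\dot m=f$ at both triples and subtract. This gives $(e'-e)fg\in Z_0$. The space $Z_0$ lies in the ideal $(\ell,m)$, whereas $fg$ does not. Hence $e'=e$.

Before rescaling, row $s$ and column $s$ of $X'$ were therefore a common multiple of those of $X$. This holds for every $s$, so all the multiples agree. After one rescaling, $X'=X$ and $y'_s=\mu_sy_s$ for scalars $\mu_s$.

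*Comparing the scalars.* Take the direction $\dot f=m$ at both triples. This gives $(\mu_u-\mu_s)r\ell m\in Z_0$. Suppose that
$$r\ell m=\lambda\,mg+\lambda'\ell f+v\big((H-2)em+r\ell\big),\qquad\lambda,\lambda'\in\Lambda_u,\quad v\in\Lambda_s.$$
Use a basis of $\Lambda_s$ that starts with $\ell,m,f$. The coefficients of $m^2$ and $\ell^2$ show that $v$ has no $m$ or $\ell$ component. The coefficient of $mf$ gives $\lambda\in\mathbb Ce$, and that of $\ell m$ gives $\lambda=r$. This contradicts (R2). So all $\mu_s$ are equal, and $F_H(p')\propto F_H(p)$. ∎

### D.1 Proof of Theorem 6.1

**(a)** By Lemmas D.1 and D.2, Theorem B.1 applies to $Y$. Take a generic federation, and any other federation with the same $\nabla J$. Their components of degree $H$ agree, so after relabeling $F_H(p'_i)=F_H(p_i)$ for every $i$.

The polynomials $\Delta_i=J_{\mathcal M'_i}-J_{\mathcal M_i}$ sum to a constant. Suppose some $\mathcal M_i'\not\sim\mathcal M_i$, and let $h=\max_i\deg\Delta_i$. By Lemma C.3, $H-5\le h\le H-1$, and the degree-$h$ component of each $\Delta_i$ lies in $T_h(p_i)$. These components sum to zero and are not all zero, contradicting Lemma D.1.

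For the simplified condition, we have $\dim V_H=Dn/(n+H)\ge D/(2H)$ and $\dim V_{h-1}\ge\dim V_h/n$. So the right side of (3) is at least $D/(2Hn^5)$. The left side is at most $3N\nu^2\le3Nn^{20}$.

**(b)** Let $r_j$ be the generic rank of the map $(\mathcal M_1,\dots,\mathcal M_j)\mapsto\sum_iJ_{\mathcal M_i}$, taken modulo constants. Since $0=r_0\le r_1\le\dots\le D-1$, we have $r_{j+1}=r_j$ for some $j\le D-1$.

For a generic federation with $N\ge D$, the image of agent $i$'s differential thus lies in the sum of the other agents' images. Hence the kernel of the full differential projects onto all directions of agent $i$.

By the constant rank theorem, the level set through the federation is locally a manifold, and its projection to $\mathcal M_i$ is a submersion. The image of this projection contains a neighborhood of $\mathcal M_i$. ∎

## Appendix E: Proof of Theorem 6.4

Here $\operatorname{poly}$ denotes a polynomial in $S,A,\phi,1/\delta$ that may depend on $H,j,\gamma$. Note that $N\le A^j$. Put $m_i=\rho^{(i)}(1)\,y^{(i)}_1$, and identify linear forms with their coefficient vectors. By (5),
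$$\Phi=\sum_i\ell_i^{H-1}m_i.$$

**Conditioning.** The forms of degree $j$ in $k$ variables have dimension $\binom{A-2+j}{j}\ge N$. Given the other agents, there is thus a unit-norm form of degree $j$ that vanishes at all $\ell_{i'}$ with $i'\ne i$.

Apply Lemma B.3 to its value at $\ell_i$. Apply it also to $\ell_{i,1}$, to $\ell_{i,2}$, to $\ell_{i,1}\ell_{i',2}-\ell_{i,2}\ell_{i',1}$, and to a $2\times2$ minor of $(\ell_i,m_i)$ containing the largest entry of $m_i$. With probability at least $1-\delta/2$, the following hold:

1. There are forms $q_i$ of degree $j$ with $q_i(\ell_{i'})=\mathbb 1\{i=i'\}$ and $\|q_i\|\le\operatorname{poly}$.
2. Both $|\ell_{i,1}|$ and the least singular value of $(\ell_i,m_i)$ are at least $1/\operatorname{poly}$.
3. The numbers $z_i=\ell_{i,2}/\ell_{i,1}$ are separated from each other and from zero by at least $\varrho=1/\operatorname{poly}$.

**Step 1.** The grid has polynomially many points, and each of them gives every action probability at least $1/(2A)$. By (2) and Newton's forward-difference formula, errors in the gradients are amplified by at most $\operatorname{poly}$ in the coefficients of $J$.

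Chebyshev's inequality and a union bound show that $\operatorname{poly}\cdot(1+\sigma^2)/\eta^2$ rounds give coefficient error at most $\eta$, with probability at least $1-\delta/2$.

**Steps 2 and 3.** Write $\nabla_m$ for the derivative in direction $m$. A form $q$ of degree $H$ satisfies $q(\partial)\ell^H=H!\,q(\ell)$. Differentiating in $\ell$ gives
$$q(\partial)(\ell^{H-1}m)=(H-1)!\,\nabla_mq(\ell).$$
By the product rule, $C_a=U^\top K_aU$. Here $Uq=\big(q(\ell_i),\nabla_{m_i}q(\ell_i)\big)_{i\le N}$, and $K_a$ is block diagonal with blocks
$$\begin{pmatrix}\nabla_{m_i}\psi_a(\ell_i)&\psi_a(\ell_i)\\ \psi_a(\ell_i)&0\end{pmatrix},\qquad\psi_a(v)=v_av_1^{H-4j-3}.$$

Apply $U$ to products of $q_i^2$ with linear forms. By properties 1 and 2, this gives a right inverse of $U$ with norm at most $\operatorname{poly}$. Also $\|K_1^{-1}\|\le\operatorname{poly}$. Thus $C_1$ has rank $2N$, we have $\|C_1^+\|\le\operatorname{poly}$, and
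$$W_a=U^\top K_aK_1^{-1}(U^\top)^+.$$
The $i$-th block of $K_aK_1^{-1}$ is triangular with double eigenvalue $\ell_{i,a}/\ell_{i,1}$. With exact data, the algorithm therefore returns $\hat\ell_i=\ell_i/\ell_{i,1}$.

For matrices of equal rank, $\|\hat C^+-C^+\|\le3\|\hat C^+\|\|C^+\|\|\hat C-C\|$ (Wedin, 1973). So for $\eta\le1/\operatorname{poly}$, each $W_a$ is computed with error at most $\operatorname{poly}\cdot\eta$.

The block form shows that the resolvent of $W_2$ has norm at most $\operatorname{poly}$ at all points at distance at least $\varrho/100$ from $\{0,z_1,\dots,z_N\}$. For $\eta\le1/\operatorname{poly}$, the computed eigenvalues therefore form separate clusters around these points. Integrating the resolvent on circles of radius $\varrho/3$ shows that each $\Pi_i$, and hence each $\hat\ell_i$, has error at most $\operatorname{poly}\cdot\eta$.

**Step 4.** Consider a term of (1) with degree $h\ge H-5$ in $x_1$. Its walk has at most five visits outside state 1. A factor involving $x_1$ equals $\ell_i$ unless it precedes such a visit or ends the walk. So the term is divisible by $\ell_i^{h-6}$, and the true signatures solve the linear systems of Step 4.

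It remains to bound the least singular value of
$$(g_1,\dots,g_N)\mapsto\sum_i\ell_i^{h-6}g_i.\tag{10}$$
Apply the operator $q_i(\partial)^7$. To study its effect on term $i'$, rotate the coordinates so that $\ell_{i'}$ is a multiple of the first variable. That term then has degree at most 6 in the other variables.

- If $i'\ne i$, every monomial of $q_i^7$ has degree at least 7 in the other variables. The operator annihilates the term.
- If $i'=i$, the operator is $\pm\|\ell_i\|^{-7j}\partial_1^{7j}$ plus terms that lower the degree in the other variables. Since $h-6\ge7j$, it acts as a block triangular map with seven injective diagonal blocks. Back substitution gives a left inverse of norm at most $\operatorname{poly}$.

Thus (10) has least singular value at least $1/\operatorname{poly}$, and this remains true after replacing $\ell_i$ by $\ell_i/\ell_{i,1}$. Least squares with the computed $\hat\ell_i$ recovers every signature to within $\operatorname{poly}\cdot\eta$. Taking $\eta=\xi/\operatorname{poly}$ completes the proof. ∎
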